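\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cl}{\mathit{cl}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\sta}{\mathit{st}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}

\title{Exact Splitting of Bipolar Set-Based Argumentation Frameworks\\ over Arbitrary Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

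\begin{document}
\maketitle

\begin{abstract}
This work studies splitting for \emph{bipolar set-based argumentation frameworks (BSAFs)}, in which sets of arguments can attack and support an argument. Berthold, Bl\"umel, Buraglio and Rapberger (2026) proved a splitting theorem for directed cuts, which attacks cross in one direction and supports in the other. Under preferred and grounded semantics their procedure can miss extensions. We give a splitting procedure that returns exactly the admissible, complete, stable, preferred and grounded extensions, for every cut of a finite BSAF. The modifications take polynomial time for the first three semantics, and also for preferred semantics on directed cuts. In the remaining cases they use $O(k)$ new arguments, $2^{O(k)}$ new links and a final agreement test, where $k$ is the width of the cut after closing the attacks under support. We also determine how much information the two sides have to share in the worst case. For grounded semantics it is $2^k+O(k)$ bits, even on directed cuts. For preferred semantics it is $\Theta(3^k/\sqrt{k})$ bits once a single link may cross in the wrong direction.
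\end{abstract}

\section{Introduction}

Formal argumentation represents a debate by its arguments and the relations between them, and asks which sets of arguments, called extensions, can be accepted together. In the argumentation frameworks (AFs) of \citet{Dung95} the only relation is a binary attack. SETAFs \citep{NielsenP06} let several arguments attack jointly. Bipolar set-based argumentation frameworks (BSAFs) also let several arguments support jointly, which makes them expressive enough for non-flat assumption-based argumentation (ABA) \citep{BertholdRU24}.

Computing extensions is hard in all these formalisms, so it is useful to work on one part of a framework at a time. \emph{Splitting} \citep{Baumann11} partitions the arguments into two sides $A_1$ and $A_2$. It evaluates the first side, modifies the second according to the outcome, and evaluates the result. A splitting procedure is \emph{exact} if the sets it assembles are precisely the extensions of the whole framework.

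\citet{BertholdBBR26} developed splitting for BSAFs. Their main theorem has two limitations. First, the cut must be \emph{directed}: all shared attacks point into $A_2$ and all shared supports point into $A_1$. They leave backward attacks and forward supports as future work. Even without supports, the parameterized splitting theorems that allow backward attacks concern stable semantics \citep{BaumannBDW12,BuraglioDW26}. Second, their combined procedure is exact only for admissible, complete and stable semantics. It can miss preferred extensions when supports are shared, and it can miss grounded extensions even when only attacks are shared.

In this paper we remove both limitations and determine the price of doing so. Our bounds refer to the \emph{width} $k$ of a cut. It is at most twice the number of links that cross the cut after the attacks have been closed under support. All frameworks are finite. We obtain the following results.
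\begin{itemize}
\item We translate BSAFs into SETAFs with Horn constraints and back. This lets us impose a condition on the extensions without changing which arguments are defended. \hfill{\color{gray}Section~\ref{sec:constraints}}
\item For every cut, we give an exact splitting under admissible, complete and stable semantics, with polynomial-time modifications. \hfill{\color{gray}Section~\ref{sec:arbitrary}}
\item For directed cuts, we give an exact splitting under preferred semantics, again with polynomial-time modifications. We then give an exact splitting under preferred and grounded semantics for every cut. It uses $O(k)$ new arguments, $2^{O(k)}$ new links, and a test that the two sides agree on their interface. \hfill{\color{gray}Section~\ref{sec:optimal}}
\item We prove that in the worst case the two sides need to share $2^k+O(k)$ bits under grounded semantics and $\Theta(3^k/\sqrt k)$ bits under preferred semantics. The lower bounds are unconditional. The first holds for directed cuts, and the second needs only one backward attack or one forward support. \hfill{\color{gray}Section~\ref{sec:limits}}
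\end{itemize}
The appendix contains the proofs.

\section{Background}

\subsection{Bipolar SETAFs}
We use the semantics of \citet{BertholdRU24} in the form adopted by \citet{BertholdBBR26}.

\begin{definition}
A \emph{BSAF} $F=(A,R,S)$ consists of a finite set $A$ of arguments, a set $R\subseteq 2^A\times A$ of \emph{attacks} and a set $S\subseteq 2^A\times A$ of \emph{supports}.
\end{definition}
Attacks and supports are \emph{links}. A link $(T,h)$ has \emph{tail} $T$ and \emph{head} $h$, and $(t,h)$ abbreviates $(\{t\},h)$. An AF has no supports and only singleton tails.

A set $E\subseteq A$ is \emph{closed} if $(T,h)\in S$ and $T\subseteq E$ imply $h\in E$. The least closed superset of $E$ is $\cl(E)$. We put $E^+=\{h\mid (T,h)\in R,\ T\subseteq E\}$, and say that $E$ \emph{attacks} the members of $E^+$ and the sets that meet $E^+$. The set $E$ is \emph{conflict-free} if $E\cap E^+=\emptyset$. It \emph{defends} $a$ if it attacks every closed set that attacks $a$.

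\begin{definition}\label{def:semantics}
A set $E\subseteq A$ is \emph{admissible} ($\adm$) if it is closed, is conflict-free and defends each of its members. An admissible set $E$ is
\begin{itemize}
\item \emph{complete} ($\com$) if every argument defended by $E$ belongs to $E$;
\item \emph{stable} ($\stb$) if $E\cup E^+=A$;
\item \emph{preferred} ($\pref$) if no proper superset of $E$ is admissible;
\item \emph{grounded} ($\grd$) if $E$ is complete and no proper subset of $E$ is complete.
\end{itemize}
The set of $\sigma$-extensions of $F$ is denoted by $\sigma(F)$.
\end{definition}
Unlike an AF, a BSAF may have several grounded extensions, or none.

\subsection{Splitting BSAFs}

\begin{definition}
A \emph{cut} of $F=(A,R,S)$ is a partition $(A_1,A_2)$ of $A$. A link $(T,h)$ \emph{crosses} the cut if $T\cup\{h\}$ meets both sides. An attack $(T,h)$ is \emph{backward} if $h\in A_1$ and $T\not\subseteq A_1$. A support $(T,h)$ is \emph{forward} if $h\in A_2$ and $T\not\subseteq A_2$. The cut is \emph{directed} if there is no backward attack and no forward support.
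\end{definition}
For $E\subseteq A$ we write $E_j=E\cap A_j$. The BSAF $F_j$ consists of $A_j$ and the links inside $A_j$.

The splittings of \citet{BertholdBBR26} are the directed cuts. Given $E_1$, they construct a modification $F_2^\circledast$ of $F_2$. Their main theorem says that, for $\sigma\in\{\adm,\com,\stb\}$ and up to auxiliary arguments,
\[
E\in\sigma(F)\quad\Longleftrightarrow\quad E_1\in\sigma(F_1)\ \text{ and }\ E_2\in\sigma(F_2^\circledast).
\]
For $\sigma\in\{\pref,\grd\}$ they obtain the implication from right to left. Our proofs do not depend on these results. We will return to the following three obstacles, all taken from their paper.

\begin{example}\label{ex:obstacles}
\leavevmode
\begin{enumerate}
\item[(a)] Let $A_1=\{a,b\}$ and $A_2=\{c,d\}$, with attacks $(b,a)$, $(d,c)$ and the forward support $(b,c)$. Then $\{a,d\}\in\adm(F)$, but $\{a\}\notin\adm(F_1)$.
\item[(b)] Let $A_1=\{a,c,d\}$ and $A_2=\{b\}$, with the attack $(d,c)$ and the support $(\{a,b\},c)$. Then $\pref(F)=\{\{a,d\},\{b,d\}\}$, but $\{d\}\notin\pref(F_1)$.
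\item[(c)] Let $A_1=\{a,b\}$ and $A_2=\{c,d,e\}$, with attacks $(a,b)$, $(b,a)$, $(a,c)$, $(c,e)$ and the support $(d,e)$. Then $\grd(F)=\{\{a,d,e\}\}$, but $\{a\}\notin\grd(F_1)$.
\end{enumerate}
\end{example}
In each case an extension is lost before the second side is considered. An exact procedure therefore has to modify the first side as well.

\section{Supports as Constraints}\label{sec:constraints}

A support has two effects. It restricts the sets that can be accepted, and it enlarges the attackers against which an argument must be defended. Modifications are easier to design when these effects are kept apart. For this we use a collective Horn variant of the constrained AFs of \citet{CosteMarquisDM06}.

\begin{definition}[Constrained SETAF]
A \emph{constrained SETAF} is a triple $G=(A,R,C)$ with $A$ finite, attacks $R\subseteq 2^A\times A$ and \emph{constraints} $C\subseteq 2^A\times(A\cup\{\bot\})$, where $\bot\notin A$. A set $E\subseteq A$ \emph{satisfies} $(T,h)\in C$ if $T\not\subseteq E$ or $h\in E$. It \emph{counters} an attack $(T,a)$ if $T\cap E^+\neq\emptyset$, and it \emph{defends} $a$ if it counters every attack on $a$. It is \emph{admissible} if it satisfies all constraints, is conflict-free and defends each of its members. The other semantics are derived from admissibility as in Definition~\ref{def:semantics}.
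\end{definition}
We count constraints as links. They play no part in defense. Adding one therefore discards the admissible, complete and stable extensions that violate it and keeps all others.

To turn a BSAF into a constrained SETAF we close its attacks, following \citet[Proposition~20]{BertholdBBR26}. We also drop from each tail the arguments that belong to every closed set.

\begin{proposition}\label{prop:close}
For a BSAF $F=(A,R,S)$, let $F^c$ be the constrained SETAF $(A,R^c,S)$ with
\[
R^c=\{(\cl(T)\setminus\cl(\emptyset),h)\mid (T,h)\in R\}.
\]
Then $\sigma(F^c)=\sigma(F)$ for $\sigma\in\{\adm,\com,\stb,\pref,\grd\}$.
\end{proposition}

For the way back, we guard every constraint by an argument $g$ that belongs to every admissible set but is supported by nothing.

\begin{proposition}\label{prop:guard}
For a constrained SETAF $G=(A,R,C)$, let $B(G)$ be the BSAF with arguments $A\cup\{f,g,\bot\}$, where $f,g$ are fresh, attacks $R\cup\{(g,\bot),(\bot,f)\}$, and supports
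\[
\{(\emptyset,f)\}\cup\{(T\cup\{g\},h)\mid (T,h)\in C\}.
\]
Then $\sigma(B(G))=\{E\cup\{f,g\}\mid E\in\sigma(G)\}$ for $\sigma\in\{\adm,\com,\stb,\pref,\grd\}$.
\end{proposition}

From now on we describe all modifications as constrained SETAFs. By Proposition~\ref{prop:guard}, each becomes an ordinary BSAF at the cost of three more arguments.

\section{Splitting over Arbitrary Cuts}\label{sec:arbitrary}

In this section and the next we fix a BSAF $F=(A,R,S)$ and a cut $(A_1,A_2)$. For $E\subseteq A$, the set $E^+$ and the notion of defense refer to $F^c$. We first identify what one side needs to know about the other.

\begin{definition}[Ports]
An attack of $F^c$ \emph{belongs} to the side that contains its head. A constraint $(T,h)$ of $F^c$ belongs to side $1$ if $T\cup\{h\}\subseteq A_1$, and to side $2$ otherwise. A \emph{port} is a non-empty set of the form $T\setminus A_j$ or $\{h\}\setminus A_j$, where $(T,h)$ is a link of side $j$. The number $k$ of ports is the \emph{width} of the cut.
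\end{definition}
Every port lies within one side. Throughout, $\ell$ denotes the number of crossing links of $F^c$, so $k\le 2\ell$. Note that $\ell$ can exceed the number of crossing links of $F$, because closing an attack can make it cross.

\begin{definition}[States]
For each port $P$ take fresh arguments $i_P$ (``$P$ is in'') and $o_P$ (``$P$ is out''), and let $L$ be the set of these $2k$ arguments. Put $\overline{i_P}=o_P$ and $\overline{o_P}=i_P$. A \emph{state} is a subset of $L$ that contains no pair $x,\overline x$. For $E\subseteq A$ let
\[
\sta(E)=\{i_P\mid P\subseteq E\}\cup\{o_P\mid P\cap E^+\neq\emptyset\}.
\]
\end{definition}
The map $\sta$ is monotone, and $\sta(E)$ is a state whenever $E$ is conflict-free.

Each side now guesses the status of the ports on the other side by a mutual attack, as in the parameterized splitting of \citet{BaumannBDW12}. It computes the status of its own ports.

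\begin{definition}[Modules]\label{def:module}
For $j\in\{1,2\}$, the \emph{module} $G_j$ is the constrained SETAF with arguments $A_j\cup L$ and the following links.
\begin{enumerate}
\item Every link $(T,h)$ of side $j$ appears in \emph{localized} form: if $T\setminus A_j\neq\emptyset$, this part of the tail is replaced by $i_{T\setminus A_j}$, and if $h\notin A_j$, the head is replaced by $i_{\{h\}}$.
\item For every port $P\subseteq A_j$ there are attacks $(P,o_P)$ and $(o_P,i_P)$ and the constraint $(P,i_P)$.
\item For every port $P\not\subseteq A_j$ there are attacks $(i_P,o_P)$ and $(o_P,i_P)$.
\end{enumerate}
For a state $s$, the \emph{$s$-reduct} $G_j[s]$ is $G_j$ with the additional constraints $(\emptyset,x)$ for $x\in s$ and $(x,\bot)$ for $x\in L\setminus s$.
\end{definition}

\begin{example}
In Example~\ref{ex:obstacles}(a), closing turns $(b,a)$ into $(\{b,c\},a)$. The ports are $P=\{c\}$ and $Q=\{b\}$. The module $G_1$ contains the attack $(\{b,i_P\},a)$, and $G_2$ contains the constraint $(i_Q,c)$. The set $\{a,o_P\}$ is admissible in $G_1$: it accepts $a$ on the assumption that $c$ is defeated. The reduct $G_2[\{o_P\}]$ has to justify this assumption, and its only admissible set is $\{d,o_P\}$. We recover $\{a,d\}$.
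\end{example}

\begin{theorem}\label{thm:basic}
Let $(A_1,A_2)$ be any cut of a BSAF $F$, and let $\sigma\in\{\adm,\com,\stb\}$.
\begin{enumerate}
\item If $X\in\sigma(G_1)$ and $Y\in\sigma(G_2[X\cap L])$, then $(X\cup Y)\cap A\in\sigma(F)$.
\item If $E\in\sigma(F)$ and $s=\sta(E)$, then $E_1\cup s\in\sigma(G_1)$ and $E_2\cup s\in\sigma(G_2[s])$.
\end{enumerate}
\end{theorem}
The modules and each reduct can be computed in polynomial time.

\section{Splitting Preferred and Grounded Extensions}\label{sec:optimal}

Preferred and grounded semantics compare an extension with other extensions, and these may differ from it on both sides of the cut. We first treat a case in which one side at a time is enough. We then turn to the general case.

\subsection{Preferred Semantics over Directed Cuts}

Suppose that the cut is directed, and let $S_3$ be the set of crossing supports. Then every link of side $1$ lies inside $A_1$ (Lemma~\ref{lem:directed}). These links form a constrained SETAF $K$ on $A_1$.

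In Example~\ref{ex:obstacles}(b), the set $\{d\}$ cannot be enlarged by $a$ once $b$ is accepted. To let the first side see this, we allow it to assume that the $A_2$-part of a crossing support will be accepted. The second side must then accept that part.

\begin{definition}[Promise Modification]\label{def:promise}
The constrained SETAF $H_1$ is obtained from $K$ by adding, for each $u=(T,h)\in S_3$, two fresh arguments $p_u,q_u$ that attack each other, and the constraint
\[
((T\cap A_1)\cup\{p_u\},\,h).
\]
For $X\in\adm(H_1)$, the constrained SETAF $H_2^X$ is obtained from $G_2[\sta(X\cap A_1)]$ by adding the constraint $(\emptyset,y)$ whenever $u=(T,h)\in S_3$, $p_u\in X$ and $y\in T\cap A_2$.
\end{definition}

\begin{example}
In Example~\ref{ex:obstacles}(b), let $u=(\{a,b\},c)$. The preferred extensions of $H_1$ are $\{a,d,q_u\}$ and $\{d,p_u\}$. For the first, the localized form of $u$ excludes $b$, and we obtain $\{a,d\}$. For the second, $b$ is enforced, and we obtain the missing extension $\{b,d\}$.
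\end{example}

Both frameworks can be computed in polynomial time, and they give a splitting theorem with both directions.

\begin{theorem}\label{thm:directed}
Let $(A_1,A_2)$ be a directed cut of a BSAF $F$.
\begin{enumerate}
\item If $X\in\pref(H_1)$ and $Y\in\pref(H_2^X)$, then $(X\cup Y)\cap A\in\pref(F)$.
\item If $E\in\pref(F)$, then $E=(X\cup Y)\cap A$ for some $X\in\pref(H_1)$ and $Y\in\pref(H_2^X)$.
\end{enumerate}
\end{theorem}

\subsection{Both Semantics over Arbitrary Cuts}

We treat the two semantics together. For $\sigma=\pref$, let $\tau=\adm$ and let $\preceq$ be $\subseteq$. For $\sigma=\grd$, let $\tau=\com$ and let $\preceq$ be $\supseteq$. In both cases the $\sigma$-extensions are the $\preceq$-maximal $\tau$-extensions.

In general, an extension may be improvable only by changing both sides at once. The first side therefore reports the changes of state that it cannot follow.

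\begin{definition}[Blocked States]
For $X\in\tau(G_1)$, let $\cN_\sigma(X)$ be the set of all states $t$ such that $X\cap L\preceq t$ and there is no $X'\in\tau(G_1)$ with $X\preceq X'$ and $X'\cap L=t$.
\end{definition}
We have $|\cN_\pref(X)|<3^k$ and $|\cN_\grd(X)|<2^k$. Each candidate $t$ is decided by one query on the first side. For preferred semantics, add to $G_1[t]$ the constraints $(\emptyset,a)$ for $a\in X\cap A_1$ and ask whether there is an admissible set. For grounded semantics, add $(a,\bot)$ for $a\in A_1\setminus X$ and ask whether there is a complete extension.

The second side has to exclude exactly the blocked states. Horn constraints on $L$ cannot do this, because their models are closed under intersection. We combine them with defense and treat each cardinality separately.

\begin{definition}[Blocking Modification]\label{def:blocking}
For a set $\cN$ of states, $G_2\langle\cN\rangle$ is obtained from $G_2$ by adding fresh arguments $w_0,\dots,w_k$ and, for every $t\in\cN$,
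\[
\text{the attack }\ (\{\overline x\mid x\in L\setminus t\},\,w_{|t|})
\qquad\text{and the constraint }\ (t,\,w_{|t|}).
\]
\end{definition}
The constraint requires $w_{|t|}$ in every state that contains $t$. The attack prevents its defense in every state contained in $t$. Together with Theorem~\ref{thm:basic}, the next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $(A_1,A_2)$ be any cut of a BSAF $F$, and let $\sigma\in\{\pref,\grd\}$.
\begin{enumerate}
\item If $s$ is a state, $X\in\sigma(G_1[s])$, $Y\in\sigma(G_2\langle\cN_\sigma(X)\rangle)$ and $Y\cap L=s$, then $(X\cup Y)\cap A\in\sigma(F)$.
\item Every $E\in\sigma(F)$ is obtained in this way, with $s=\sta(E)$.
\end{enumerate}
\end{theorem}

\begin{example}
In Example~\ref{ex:obstacles}(c), the only port is $P=\{a\}$. For $s=\{i_P\}$, the set $X=\{a,i_P\}$ is grounded in $G_1[s]$. Since $\emptyset\in\com(G_1)$, no state is blocked. The only complete extension of $G_2\langle\emptyset\rangle$ is $\{i_P,d,e,w_0,w_1\}$, so we recover $\{a,d,e\}$. Without the support $(d,e)$, the grounded extension of the second framework would be $\{d,w_0,w_1\}$. It would fail the test $Y\cap L=s$, and $X$ would rightly be discarded.
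\end{example}

\section{Limits of Splitting}\label{sec:limits}

Theorem~\ref{thm:main} differs from Theorems~\ref{thm:basic} and~\ref{thm:directed} in two ways. It passes a whole family of states across the cut, and it ends with the agreement test $Y\cap L=s$. We examine these in turn.

To measure the information that crosses the cut, we use nondeterministic communication complexity \citep{KushilevitzN97}.

\begin{definition}[Cost]
Given $F$, a cut and a set $E\subseteq A$, the \emph{view} of side $j$ consists of $A_1$, $A_2$, $S$, all attacks of $F$ that do not lie inside the other side, the module $G_j$, and $E_j$. A \emph{$b$-bit scheme} for $\sigma$ on a class of cuts consists of one predicate for each side, applied to the view of that side and a message in $\{0,1\}^b$. For every cut in the class and every $E$, it must hold that $E\in\sigma(F)$ iff some message is accepted by both predicates. The least such $b$ is the \emph{cost} of $\sigma$ on the class.
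\end{definition}
The predicates are arbitrary. A procedure that decides $E\in\sigma(F)$ by exchanging $b$ bits between the two views, in any number of rounds, gives a $b$-bit scheme whose message is the transcript. Lower bounds on the cost are thus independent of the choice of modifications.

\begin{theorem}\label{thm:cost}
On the cuts of width at most $k$, where $k\ge 1$, the following holds.
\begin{enumerate}
\item The cost of $\adm$, $\com$ and $\stb$ is at most $2k$.
\item The cost of $\grd$ lies between $2^k-1$ and $2^k+2k$. The lower bound already holds for directed cuts that no support crosses.
\item The cost of $\pref$ is $\Theta(3^k/\sqrt k)$. The lower bound already holds for AFs with one backward attack, and for BSAFs with one forward support and no backward attack.
\end{enumerate}
All lower bounds use only singleton tails and $\ell=O(k)$ crossing links. On directed cuts for which $F^c$ has at most $\ell$ crossing links, the cost of $\pref$ is at most $5\ell$.
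\end{theorem}
So the two gaps in the theorem of \citet{BertholdBBR26} are of different kinds. On directed cuts, linearly many bits recover all preferred extensions, whereas grounded extensions require exponentially many. In each family of hard instances, $E$ and $E^+$ are fixed. The lower bounds therefore persist if both sides are told the status of every argument for free.

We now turn to the agreement test.

\begin{definition}[Plain Splitting]
A \emph{plain splitting procedure} for $\sigma$ on a class of cuts consists of two polynomial-time algorithms. From $F$ and the cut, the first computes a BSAF $J_1$ whose number of arguments is bounded by a function of $|A_1|$ and $\ell$. From $F$, the cut and $X\in\sigma(J_1)$, the second computes a BSAF $J_2^X$. It must hold that
\[
\sigma(F)=\{(X\cap A_1)\cup(Y\cap A_2)\mid X\in\sigma(J_1),\ Y\in\sigma(J_2^X)\}.
\]
\end{definition}
The bound on $J_1$ prevents the first stage from solving all of $F$. By Proposition~\ref{prop:guard}, Theorems~\ref{thm:basic} and~\ref{thm:directed} give plain procedures. They cannot be extended to the remaining cases under a standard assumption.

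\begin{theorem}\label{thm:plain}
Unless $\mathrm{NP}=\Sigma_2^P$, there is no plain splitting procedure for $\grd$ on directed cuts, and none for $\pref$ on cuts of AFs with one backward attack. This holds even for $|A_1|=2$ and $\ell=1$.
\end{theorem}

\section{Related Work}

Splitting originates in logic programming \citep{LifschitzT94}. It was carried over to AFs by \citet{Baumann11}, to SETAFs by \citet{BuraglioDKW24}, and to flat ABA by \citet{BuraglioDW26}. The closest work to ours is that of \citet{BertholdBBR26}. We take from it the problem, the closing of attacks, and the idea of treating shared supports as constraints on the second side. That paper already gives an exact splitting for preferred semantics on directed cuts that no support crosses. Theorem~\ref{thm:directed} covers all directed cuts.

\paragraph{Parameterized Splitting and Decomposability.}
\citet{BaumannBDW12} split AFs along arbitrary partitions under stable semantics, by guessing the external influences on the first side and checking them on the second. \citet{BuraglioDW26} extend this to flat ABA. Our modules use the same idea. \citet{BaroniBCGTV14} show that complete and stable labellings of AFs decompose along arbitrary partitions when the labels of external attackers are given, and that preferred and grounded labellings do not decompose fully in this sense; see also \citet{GiacominBC21}. On AFs, Theorem~\ref{thm:basic} is essentially a modification-based form of their positive results. What it adds is the treatment of collective attacks and supports. Theorem~\ref{thm:cost} quantifies the failure of decomposability for preferred semantics.

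\paragraph{Dynamic Programming and Lower Bounds.}
Recording the boundary states of all competing extensions is the idea behind the treewidth algorithm of \citet{DvorakPW12} for preferred semantics in AFs. The family $\cN_\sigma(X)$ adapts that idea. The blocking modification compiles the family into a framework with $k+1$ further arguments, so that an unchanged solver can be applied. Its division by cardinality resembles the use of slice functions in circuit complexity \citep{Berkowitz82}. Doubly exponential lower bounds in the treewidth are known for reasoning under preferred semantics, assuming the exponential time hypothesis \citep{LampisMM18,FichteHM19}. These concern running time. Theorem~\ref{thm:cost} concerns the information at one cut and needs no assumption. Its lower bounds are reductions from set disjointness, a standard method \citep{KushilevitzN97}.

\section{Conclusion}

We have shown that a BSAF can be split along any cut, without gaining or losing extensions, under admissible, complete, stable, preferred and grounded semantics. Polynomial-time modifications suffice for the first three semantics, and for preferred semantics on directed cuts. In the other cases the interface is exponential in the width in the worst case, and we have determined its size up to a constant factor.

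We have not evaluated the procedures experimentally. Their usefulness will depend on finding balanced cuts of small width, and on how many states are blocked in practice. It also remains open how to obtain the modules directly from a non-flat ABA knowledge base, whose instantiation as a BSAF may be exponentially large.

\appendix

\section{Omitted Proofs of Section~\ref{sec:constraints}}

\begin{lemma}\label{lem:defended}
In a constrained SETAF, a conflict-free set $E$ attacks no argument that it defends. In particular, $E$ defends no argument $a$ with $(a,a)\in R$, and every stable extension is complete.
\end{lemma}
\begin{proof}
If $(T,a)\in R$, $T\subseteq E$ and $E$ defends $a$, then $T\cap E^+\neq\emptyset$, contrary to conflict-freeness. Countering $(a,a)$ means attacking $a$, which gives the second claim. A stable extension contains every argument that it does not attack, which gives the third.
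\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
A set is closed in $F$ iff it satisfies the constraints of $F^c$. Let $E$ be such a set. Then $\cl(\emptyset)\subseteq E$, and so $T\subseteq E$ iff $\cl(T)\setminus\cl(\emptyset)\subseteq E$. Hence $E^+$ is the same in both frameworks.

Suppose that $E$ is also conflict-free. Then $E^+\cap\cl(\emptyset)=\emptyset$. For $(T,a)\in R$, the set $\cl(T)$ is a closed attacker of $a$, and every closed attacker of $a$ contains a set of this form. Thus $E$ defends $a$ in $F$ iff $E^+$ meets $\cl(T)\setminus\cl(\emptyset)$ for all $(T,a)\in R$, that is, iff $E$ defends $a$ in $F^c$. This proves the claim for $\adm$, $\com$ and $\stb$. Taking maximal and minimal elements proves it for $\pref$ and $\grd$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guard}]
No support has head $g$. Hence the closure of any $T\subseteq A\cup\{\bot\}$ in $B(G)$ is $T\cup\{f\}$. An admissible set $Z$ of $B(G)$ contains $f$, and so it attacks the closed attacker $\{\bot,f\}$ of $f$. Being conflict-free, it attacks $\bot$. Therefore $g\in Z$ and $\bot\notin Z$.

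It remains to consider the sets $Z=E\cup\{f,g\}$ with $E\subseteq A$. Such a set is closed iff $E$ satisfies $C$. We have $Z^+=E^+\cup\{\bot\}$, so $Z$ is conflict-free iff $E$ is. The set $Z$ defends $f$ and $g$. As $f\notin Z^+$, it defends $a\in A$ iff $E$ defends $a$ in $G$. If $Z$ is closed and conflict-free, it does not defend $\bot$, since $Z$ itself is a closed attacker of $\bot$. The claim follows for $\adm$, $\com$ and $\stb$, and then for $\pref$ and $\grd$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:arbitrary}}

By Proposition~\ref{prop:close}, we may evaluate $F$ as the constrained SETAF $F^c$. We do so from now on.

\begin{lemma}\label{lem:literals}
Let $X\in\adm(G_j)$. Then $X\cap L$ is a state. For every port $P\subseteq A_j$, we have $i_P\in X$ iff $P\subseteq X$. For every $x\in L$, we have $\overline x\in X^+$ iff $x\in X$.
\end{lemma}
\begin{proof}
The only attack on $i_P$ is $(o_P,i_P)$. The only attack on $o_P$ is $(P,o_P)$ if $P\subseteq A_j$, and $(i_P,o_P)$ otherwise. The first claim follows from conflict-freeness. Let $P\subseteq A_j$. If $P\subseteq X$, the constraint $(P,i_P)$ gives $i_P\in X$. If $i_P\in X$, then $X$ must attack $o_P$, so $P\subseteq X$. The last claim follows from this and the list of attacks.
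\end{proof}

\begin{lemma}\label{lem:glue}
Let $\tau\in\{\adm,\com,\stb\}$ and $E\subseteq A$.
\begin{enumerate}
\item If $E\in\tau(F)$, then $E_j\cup\sta(E)\in\tau(G_j)$ for $j=1,2$.
\item If $s\subseteq L$ and $E_j\cup s\in\tau(G_j)$ for $j=1,2$, then $E\in\tau(F)$ and $s\subseteq\sta(E)$. If $\tau\neq\adm$, then $s=\sta(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In part~1 put $s=\sta(E)$. In both parts $s$ is a state, and for every port $P$,
\begin{equation}\label{eq:in}
i_P\in s\iff P\subseteq E.
\end{equation}
In part~1 this holds by definition. In part~2 it follows from Lemma~\ref{lem:literals}, applied to the side containing $P$.

Write $X_j=E_j\cup s$, and take $X_j^+$ in $G_j$. Let $(T,h)$ be a link of side $j$ and $(T',h')$ its localized form. By \eqref{eq:in}, $T\subseteq E$ iff $T'\subseteq X_j$, and $h\in E$ iff $h'\in X_j$. This gives the following facts.
\begin{enumerate}
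\item[(a)] $X_j^+=(E^+\cap A_j)\cup\{\overline x\mid x\in s\}$.
\item[(b)] $E$ is conflict-free iff $X_1$ and $X_2$ are, by (a). Moreover, $E$ satisfies $S$ iff each $X_j$ satisfies the constraints of $G_j$, since the constraints $(P,i_P)$ hold by \eqref{eq:in}.
\item[(c)] For a port $P\subseteq A_j$, the set $X_j$ defends $o_P$ iff $o_P\in\sta(E)$. Every other $x\in L$ is attacked only by $\overline x$, so by (a) it is defended by $X_j$ iff $x\in s$.
\item[(d)] $X_j$ counters the localized form of an attack $(T,a)$ of side $j$ iff either $T\cap A_j$ meets $E^+$, or $T\not\subseteq A_j$ and $o_{T\setminus A_j}\in s$. So if $s\subseteq\sta(E)$, every $a\in A_j$ defended by $X_j$ is defended by $E$. If $s=\sta(E)$, the converse holds too.
\end{enumerate}

\emph{Part 1.} By (c) and (d), $X_j$ defends exactly the members of $s$ and those arguments of $A_j$ that $E$ defends. With (b), this settles $\adm$ and $\com$. If $E$ is stable, then every port is contained in $E$ or meets $E^+$. Hence $s$ contains one argument of each pair $i_P,o_P$, and $X_j$ is stable by (a).

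\emph{Part 2.} Each $o_P\in s$ is defended in the module of the side containing $P$. So (c) and \eqref{eq:in} give $s\subseteq\sta(E)$, and $E$ is admissible by (b) and (d). If $X_1$ and $X_2$ are complete, then (c) gives $s=\sta(E)$, and $E$ is complete by (d). If they are stable, then they are complete by Lemma~\ref{lem:defended}, so again $s=\sta(E)$, and $E$ is stable by (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
For these semantics, $\sigma(G_2[s])=\{Y\in\sigma(G_2)\mid Y\cap L=s\}$. The two statements are therefore parts 2 and~1 of Lemma~\ref{lem:glue}, respectively.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:optimal}}

\begin{lemma}\label{lem:directed}
Let the cut be directed. Then all links of side $1$ and all ports lie inside $A_1$. For every $E\subseteq A$ we have $\sta(E)=\sta(E_1)$, and
\[
E\in\adm(F)\iff E_1\in\adm(K)\ \text{ and }\ E_2\cup\sta(E_1)\in\adm(G_2).
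\]
\end{lemma}
\begin{proof}
A support with head in $A_2$ has its tail in $A_2$. If this tail is contained in $A_1\cup\cl(\emptyset)$, then it is contained in $\cl(\emptyset)$, and the head belongs to $\cl(\emptyset)$. So $A_1\cup\cl(\emptyset)$ is closed. An attack $(T,h)\in R$ with $h\in A_1$ has $T\subseteq A_1$, and hence $\cl(T)\setminus\cl(\emptyset)\subseteq A_1$. Thus the links of side $1$ lie inside $A_1$. All ports then stem from links of side $2$ and are subsets of $A_1$. It also follows that $E^+\cap A_1=E_1^+\cap A_1$, and so $\sta(E)=\sta(E_1)$.

If $E\in\adm(F)$, these observations give $E_1\in\adm(K)$, and Lemma~\ref{lem:glue} gives the other condition.

For the converse, by Lemma~\ref{lem:glue} it suffices to show that $E_1\in\adm(K)$ implies $X=E_1\cup\sta(E_1)\in\adm(G_1)$. Besides the links of $K$, the module $G_1$ has only those in item~2 of Definition~\ref{def:module}. The set $X$ satisfies the constraints $(P,i_P)$. It is conflict-free, since no port is both contained in $E_1$ and attacked by $E_1$. If $o_P\in X$, then $E_1$ attacks $P$, and if $i_P\in X$, then $E_1$ attacks $o_P$. So $X$ defends all its members.
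\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
For $D\subseteq S_3$, let $K_D$ be $K$ with the additional constraints $(T\cap A_1,h)$ for $(T,h)\in D$. For $E\subseteq A$, let $D(E)=\{(T,h)\in S_3\mid T\cap A_2\subseteq E\}$. By Lemma~\ref{lem:directed}, and because admissible sets satisfy $S_3$,
\begin{equation}\label{eq:KD}
E\in\adm(F)\ \text{ and }\ D\subseteq D(E)\quad\Longrightarrow\quad E_1\in\adm(K_D).
\end{equation}

The admissible sets of $H_1$ are the sets $E_1\cup W$, where $W$ contains at most one argument of each pair $p_u,q_u$, and $E_1\in\adm(K_D)$ for $D=\{u\mid p_u\in W\}$. If $W$ misses a pair, then $q_u$ can be added. If $W$ meets every pair, then all admissible supersets have the same $W$. Hence the preferred extensions of $H_1$ are exactly the sets
\[
X(E_1,D)=E_1\cup\{p_u\mid u\in D\}\cup\{q_u\mid u\in S_3\setminus D\}
\]
with $D\subseteq S_3$ and $E_1\in\pref(K_D)$. For such a set $X$, Lemma~\ref{lem:directed} gives
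\begin{equation}\label{eq:H2}
\adm(H_2^X)=\{Z\cup\sta(E_1)\mid Z\subseteq A_2,\ E_1\cup Z\in\adm(F),\ D\subseteq D(Z)\}.
\end{equation}

\emph{Part 1.} Write $X=X(E_1,D)$ and $Y=E_2\cup\sta(E_1)$. By \eqref{eq:H2}, $E=E_1\cup E_2$ is admissible and $D\subseteq D(E)$. Let $E\subseteq E'\in\adm(F)$. Then $D\subseteq D(E')$, so $E_1'\in\adm(K_D)$ by \eqref{eq:KD}. Since $E_1\in\pref(K_D)$, we get $E_1'=E_1$. Now $E_2'\cup\sta(E_1)\in\adm(H_2^X)$ by \eqref{eq:H2}, and maximality of $Y$ gives $E_2'=E_2$. So $E$ is preferred.

\emph{Part 2.} Let $E\in\pref(F)$ and $D=D(E)$. By \eqref{eq:KD}, $E_1\in\adm(K_D)$. Let $E_1\subseteq E_1'\in\adm(K_D)$. We show that $E'=E_1'\cup E_2$ is admissible in $F$.
\begin{itemize}
\item $E'$ satisfies $S$. Constraints inside $A_1$ are satisfied by $E_1'$, and those inside $A_2$ by $E_2$. If $(T,h)\in S_3$ and $T\subseteq E'$, then $(T,h)\in D$ and $T\cap A_1\subseteq E_1'$, so $h\in E_1'$.
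\item $E'$ defends its members. The set $E_1'$ defends its own members, because all attacks on them belong to $K$. The set $E\subseteq E'$ defends the members of $E_2$.
\item $E'$ is conflict-free. Suppose that $(T,h)\in R^c$ and $T\cup\{h\}\subseteq E'$. Since $E_1'$ is conflict-free in $K$, we have $h\in E_2$. As $E$ defends $h$, it attacks some $b\in T$. Since $E$ is conflict-free, $b\notin E$, so $b\in E_1'$. The attack of $E$ on $b$ then belongs to $K$, and its tail lies in $E_1\subseteq E_1'$. This contradicts the conflict-freeness of $E_1'$.
\end{itemize}
Since $E$ is preferred, $E_1'=E_1$. Thus $E_1\in\pref(K_D)$, and $X=X(E_1,D)\in\pref(H_1)$. By \eqref{eq:H2}, $Y=E_2\cup\sta(E_1)$ is admissible in $H_2^X$, and an admissible proper superset of $Y$ would yield an admissible proper superset of $E$. Hence $Y\in\pref(H_2^X)$.
\end{proof}

\begin{lemma}\label{lem:blocking}
Let $\sigma\in\{\pref,\grd\}$, let $\cN$ be a set of states, and put
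\[
\cY=\{Y\in\tau(G_2)\mid Y\cap L\notin\cN\}.
\]
The restrictions of the $\sigma$-extensions of $G_2\langle\cN\rangle$ to $A_2\cup L$ are exactly the $\preceq$-maximal members of $\cY$.
\end{lemma}
\begin{proof}
Write a set of arguments of $G_2\langle\cN\rangle$ as $Y\cup W$, with $Y\subseteq A_2\cup L$ and $W\subseteq\{w_0,\dots,w_k\}$. The arguments $w_n$ occur in no tail, and every new link has one of them as its head. So if $Y\cup W$ is a $\tau$-extension, then $Y\in\tau(G_2)$.

Let $Y\in\tau(G_2)$ and $s=Y\cap L$. By Lemma~\ref{lem:literals}, $Y$ counters the attack introduced for $t\in\cN$ iff some $x\in L\setminus t$ belongs to $s$, that is, iff $s\not\subseteq t$. The new arguments defended by $Y$ therefore form the set
\[
W(s)=\{w_n\mid s\not\subseteq t\text{ for all }t\in\cN\text{ with }|t|=n\}.
\]
This set is monotone in $s$, and by Lemma~\ref{lem:defended} none of its members is attacked by $Y$. Consequently, $Y\cup W$ is a $\tau$-extension iff
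\begin{enumerate}
\item[(i)] $W\subseteq W(s)$, with equality if $\tau=\com$, and
\item[(ii)] $w_{|t|}\in W$ for all $t\in\cN$ with $t\subseteq s$.
\end{enumerate}
If $s\in\cN$, then (ii) requires $w_{|s|}$, which is not in $W(s)$, so no $W$ works. If $s\notin\cN$, then every $t\in\cN$ with $t\subseteq s$ has $|t|<|s|$. No state of size $|t|$ contains $s$, so $w_{|t|}\in W(s)$. Thus $W=W(s)$ works.

It follows that $Y\mapsto Y\cup W(Y\cap L)$ maps $\cY$ into $\tau(G_2\langle\cN\rangle)$. This map preserves and reflects inclusion. For $\tau=\com$ it is onto. For $\tau=\adm$, every admissible set is contained in a member of its image. In both cases the $\sigma$-extensions are the images of the $\preceq$-maximal members of $\cY$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts, let $\cY$ be the family of Lemma~\ref{lem:blocking} for $\cN=\cN_\sigma(X)$.

\emph{Part 1.} Let $E=(X\cup Y)\cap A$. Then $X=E_1\cup s$, and by Lemma~\ref{lem:blocking} the set $Y_0=E_2\cup s$ is $\preceq$-maximal in $\cY$. Lemma~\ref{lem:glue} gives $E\in\tau(F)$. It also gives $s\subseteq\sta(E)$, with equality if $\sigma=\grd$. So $s\preceq\sta(E)$ in both cases.

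Let $E\preceq E'\in\tau(F)$ and $t=\sta(E')$. Monotonicity of $\sta$ gives $s\preceq t$. By Lemma~\ref{lem:glue}, $X'=E_1'\cup t\in\tau(G_1)$ and $Y'=E_2'\cup t\in\tau(G_2)$. We have $X\preceq X'$, so $t\notin\cN_\sigma(X)$ and $Y'\in\cY$. Since $Y_0\preceq Y'$, we get $Y'=Y_0$, and in particular $t=s$. Then $X'\in\tau(G_1[s])$, and hence $X'=X$. Therefore $E'=E$, which shows $E\in\sigma(F)$.

\emph{Part 2.} Let $E\in\sigma(F)$ and $s=\sta(E)$. By Lemma~\ref{lem:glue}, $X=E_1\cup s\in\tau(G_1)$ and $Y_0=E_2\cup s\in\tau(G_2)$.

\smallskip
\noindent\textbf{Claim.} \emph{If $X\preceq X'\in\tau(G_1)$, $Y_0\preceq Y'\in\tau(G_2)$ and $X'\cap L=Y'\cap L$, then $X'=X$ and $Y'=Y_0$.}
\smallskip

Let $t=X'\cap L$ and $E'=(X'\cup Y')\cap A$. By Lemma~\ref{lem:glue}, $E'\in\tau(F)$. As $E\preceq E'$, we have $E'=E$. The same lemma gives $s\subseteq t\subseteq\sta(E')=s$ for $\sigma=\pref$, and $t=\sta(E')=s$ for $\sigma=\grd$. This proves the claim.

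With $Y'=Y_0$, the claim shows that $X\in\sigma(G_1[s])$. Since $s\notin\cN_\sigma(X)$, we have $Y_0\in\cY$. Let $Y_0\preceq Y'\in\cY$ and $t=Y'\cap L$. Then $s\preceq t$ and $t\notin\cN_\sigma(X)$, so there is $X'\in\tau(G_1)$ with $X\preceq X'$ and $X'\cap L=t$. The claim gives $Y'=Y_0$. Thus $Y_0$ is $\preceq$-maximal in $\cY$. By Lemma~\ref{lem:blocking}, it is the restriction of some $Y\in\sigma(G_2\langle\cN_\sigma(X)\rangle)$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:limits}}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cost}]
Both views contain the ports and $S$, and a state takes at most $2k$ bits. Shorter messages are padded.

For $\sigma\in\{\adm,\com,\stb\}$, the message is a state $s$, and side $j$ checks that $E_j\cup s\in\sigma(G_j)$. This is correct by Lemma~\ref{lem:glue}.

For $\pref$ on a directed cut, the message is a state $s$ and a set $D\subseteq S_3$. This takes at most $4\ell+\ell$ bits. Side $1$ checks that $E_1\in\pref(K_D)$ and $s=\sta(E_1)$. The framework $H_2^X$ for $X=X(E_1,D)$ is determined by $G_2$, $s$ and $D$, and side $2$ checks that $E_2\cup s$ is preferred in it. This is correct by Theorem~\ref{thm:directed} and the description of $\pref(H_1)$ in its proof.

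For $\sigma\in\{\pref,\grd\}$ on any cut, the message is a state $s$ and a family $\cN$. Side $1$ checks that $X=E_1\cup s\in\sigma(G_1[s])$ and $\cN=\cN_\sigma(X)$. Side $2$ checks that $E_2\cup s$ is the restriction of a $\sigma$-extension of $G_2\langle\cN\rangle$ to $A_2\cup L$. This is correct by Theorem~\ref{thm:main}. For $\grd$, the family consists of subsets of $s$, so $2k+2^k$ bits suffice.

It remains to encode $\cN_\pref(X)$ when there are $k$ ports. Given $s$, it is determined by
\[
\mathcal Q=\{X'\cap L\mid X\subseteq X'\in\adm(G_1)\}.
\]
Fix a set $I$ of ports that contains every $P$ with $i_P\in s$ and no $P$ with $o_P\in s$. A state $t\supseteq s$ with $\{P\mid i_P\in t\}=I$ is specified by one Boolean variable, ``$o_P\in t$'', for each port $P\notin I$ with $o_P\notin s$. Let $P$ be such a port, and let $X'$ witness $t\in\mathcal Q$. Note that $o_P$ occurs in no constraint of $G_1$, and in no tail except that of $(o_P,i_P)$.
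\begin{itemize}
\item If $P\subseteq A_1$, then $i_P$ occurs in no tail of an attack of $G_1$. So $X'\setminus\{o_P\}$ is admissible, and it contains $X$.
\item If $P\subseteq A_2$, then $o_P$ defends itself and is in conflict only with $i_P\notin X'$. So $X'\cup\{o_P\}$ is admissible.
\end{itemize}
After negating the variables of the first kind, membership in $\mathcal Q$ is therefore a monotone Boolean function of at most $n=k-|I|$ variables. \citet{Hansel66} proved that there are at most $3^{\binom{n}{\lfloor n/2\rfloor}}$ monotone Boolean functions of $n$ variables. So $2\binom{n}{\lfloor n/2\rfloor}=O(2^n/\sqrt{n+1})$ bits suffice for $I$. We sum over all $I$ and apply the Cauchy--Schwarz inequality:
\[
\sum_{n=0}^k\binom kn\frac{2^n}{\sqrt{n+1}}
\le\Bigl(3^k\sum_{n=0}^k\binom kn\frac{2^n}{n+1}\Bigr)^{1/2}
=\Bigl(3^k\cdot\frac{3^{k+1}-1}{2(k+1)}\Bigr)^{1/2}
=O\bigl(3^k/\sqrt k\bigr).\qedhere
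\]
\end{proof}

The lower bounds use the standard fooling-set argument for disjointness, which we include for completeness.

\begin{lemma}\label{lem:fooling}
Let $\cU$ be a finite set. Suppose that for all $\cA,\cB\subseteq\cU$ we are given a BSAF, a cut and a set $E$, such that $E$ is a $\sigma$-extension iff $\cA\cap\cB=\emptyset$. Suppose also that the view of side $1$ depends only on $\cA$ and that of side $2$ only on $\cB$. Then the cost of $\sigma$ on these cuts is at least $|\cU|$.
\end{lemma}
\begin{proof}
For each $\cA$, choose a message accepted on $(\cA,\cU\setminus\cA)$. Suppose that distinct sets $\cA,\cA'$ receive the same message, where $\cA\not\subseteq\cA'$ without loss of generality. Then both sides accept it on $(\cA,\cU\setminus\cA')$, although these two sets intersect. So there are at least $2^{|\cU|}$ messages.
\end{proof}

\paragraph{Needs.}
In the constructions below, ``$a$ \emph{needs} $M$'' means that $a$ is attacked by a self-attacking \emph{helper} on the side of $a$, which in turn is attacked by each member of $M$ individually. There is one helper for each side and each set $M$ needed on that side. A conflict-free set $E$ contains no helper, and by Lemma~\ref{lem:defended} it defends none. It counters the attack of the helper on $a$ iff $E\cap M\neq\emptyset$.

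\paragraph{Encoding Clauses.}
Let $V_1\subseteq V_2$ be finite sets of variables, and let $\varphi_j$ be a set of clauses over $V_j$. We define a BSAF $F(\varphi_1,\varphi_2)$ together with a cut.
\begin{itemize}
\item Side $j$ has an argument $x^j_v$ for each $v\in V_j$. For $v\in V_1$, both $x_v^1$ and $x_v^2$ need $\{x_v^1\}$. For $v\in V_2\setminus V_1$, the argument $x_v^2$ needs $\{x_v^2\}$.
\item For each clause $\gamma=(\bigwedge N\to\bigvee M)$ of $\varphi_j$, side $j$ has arguments $b^j_\gamma,h^j_\gamma$ and the support $(b^j_\gamma,h^j_\gamma)$. The argument $b^j_\gamma$ needs $\{x^j_v\}$ for each $v\in N$, and $h^j_\gamma$ needs $\{x^j_v\mid v\in M\}$.
\end{itemize}
To \emph{switch off} $\gamma$ on side $j$ is to delete the attack on $h^j_\gamma$. The arguments $b^j_\gamma$ attack nothing and no tail is empty, so closing changes no attack. The only crossing links are $|V_1|$ attacks, one from each $x_v^1$ to a helper of side $2$. Hence the cut is directed and has width $|V_1|$.

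\begin{lemma}\label{lem:clauses}
In $F(\varphi_1,\varphi_2)$, switch off any clauses on either side. There is an inclusion-preserving and inclusion-reflecting bijection $Z\mapsto E_Z$ from the models $Z\subseteq V_2$ of the remaining clauses of both sides onto the complete extensions. It satisfies $x_v^j\in E_Z$ iff $v\in Z$.
\end{lemma}
\begin{proof}
Every attack involves a helper, so the conflict-free sets are the sets without helpers. Such a set equals the set of arguments that it defends iff it has the following form $E_Z$ for some $Z\subseteq V_2$: it contains $x_v^j$ iff $v\in Z$, it contains $b^j_\gamma$ iff $N\subseteq Z$, and it contains $h^j_\gamma$ iff $M\cap Z\neq\emptyset$ or $\gamma$ is switched off on side $j$. The set $E_Z$ satisfies the supports iff $Z$ satisfies the remaining clauses. By the same description, $Z\subseteq Z'$ iff $E_Z\subseteq E_{Z'}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cost}]
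\emph{Grounded semantics.}
Let $V_1=V_2=V$ with $|V|=k$, and let $\cU$ be the set of proper subsets of $V$. For $Z\in\cU$, the clause $\gamma_Z=(\bigwedge Z\to\bigvee(V\setminus Z))$ is falsified by $Z$ and by no other subset of $V$. Let $\varphi_1=\varphi_2=\{\gamma_Z\mid Z\in\cU\}$. Switch off $\gamma_Z$ on side $1$ for $Z\in\cA$, and on side $2$ for $Z\in\cB$.

The models of the remaining clauses are $V$ and the members of $\cA\cap\cB$. The set $E=E_V$ consists of all arguments other than helpers, whatever $\cA$ and $\cB$ are. By Lemma~\ref{lem:clauses}, it is grounded iff $\cA\cap\cB=\emptyset$. The family $\cA$ affects only attacks inside $A_1$, and $\cB$ only attacks inside $A_2$, both in $F$ and in $F^c$. So Lemma~\ref{lem:fooling} gives the bound $|\cU|=2^k-1$.

\smallskip
\emph{Preferred semantics, one backward attack.}
Let $k\ge3$, $m=k-2$ and $r=\lceil 2m/3\rceil$. Let $\cU$ be the set of partial maps from $\{1,\dots,m\}$ to $\{0,1\}$ whose domain has size $r$. By Stirling's formula,
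\[
|\cU|=\binom mr2^r=\Theta(3^k/\sqrt k).
\]
Besides helpers, side $1$ has the arguments $a_\alpha$ for $\alpha\in\cU$, the arguments $x_1,\dots,x_m$, and $z_1$.
\begin{itemize}
\item Distinct arguments $a_\alpha$ attack each other, and $a_\alpha$ attacks itself iff $\alpha\notin\cA$.
\item $a_\alpha$ attacks $x_n$ if $\alpha(n)=0$, and $x_n$ needs $\{a_\alpha\mid\alpha(n)=1\}$.
\item Every $a_\alpha$ needs $\{z_1\}$, and $z_1$ needs $\{z_2\}$.
\end{itemize}
Besides helpers, side $2$ has the arguments $b_\beta$ for $\beta\in\cU$, the arguments $y_n^0,y_n^1$ for $1\le n\le m$, and $z_2$.
\begin{itemize}
\item $x_n$ attacks $y_n^0$, and $y_n^1$ needs $\{x_n\}$.
\item $b_\beta$ needs $\{y_n^{\beta(n)}\}$ for each $n$ in the domain of $\beta$, and attacks itself iff $\beta\notin\cB$.
\item $z_2$ needs $\{b_\beta\mid\beta\in\cU\}$.
\end{itemize}
This is an AF with $2m+1$ crossing attacks. Only the attack from $z_2$ is backward. The ports are $\{x_1\},\dots,\{x_m\}$ and $\{z_2\}$. We show that a non-empty admissible set exists iff $\cA\cap\cB\neq\emptyset$.

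Let $\alpha\in\cA\cap\cB$, and consider
\[
\{a_\alpha,b_\alpha,z_1,z_2\}\cup\{x_n\mid\alpha(n)=1\}\cup\{y_n^{\alpha(n)}\mid\alpha(n)\text{ is defined}\}.
\]
This set is conflict-free and meets every set needed by one of its members. Its attackers other than helpers are arguments $a_{\alpha'}$ with $\alpha'\neq\alpha$ and arguments $x_n$ with $\alpha(n)=0$. All of these are attacked by $a_\alpha$. So the set is admissible.

Conversely, let $Z$ be a non-empty admissible set. If $Z$ contains $x_n$ or $y_n^1$, it contains some $a_\alpha$ with $\alpha(n)=1$. If it contains $y_n^0$, it attacks $x_n$, and so it contains some $a_\alpha$ with $\alpha(n)=0$. Further, any $a_\alpha\in Z$ forces $z_1\in Z$, which forces $z_2\in Z$, which forces some $b_\beta\in Z$. Hence $Z$ contains some $b_\beta$ in every case, and $\beta\in\cB$. It then contains $y_n^{\beta(n)}$ for all $n$ in the domain of $\beta$. Since $r\ge1$, it contains some $a_\alpha$. By conflict-freeness, $\alpha$ is unique and lies in $\cA$. The first two observations show that $\alpha$ extends $\beta$. Their domains have the same size, so $\alpha=\beta\in\cA\cap\cB$.

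Thus $E=\emptyset$ is preferred iff $\cA\cap\cB=\emptyset$. Each family affects only self-attacks on its own side, so Lemma~\ref{lem:fooling} gives the bound $|\cU|$.

\smallskip
\emph{Preferred semantics, one forward support.}
Replace ``$z_1$ needs $\{z_2\}$'', including its helper, by the support $(z_1,z_2)$. Then $F$ has no backward attack. Closing changes only the attack from $z_1$ on the helper for $\{z_1\}$, whose tail becomes $\{z_1,z_2\}$. There are now $2m+2$ crossing links and $m+2=k$ ports, the new port being $\{z_1\}$. The set displayed above is still admissible, and so is $\emptyset$. In an admissible set, $a_\alpha$ still forces $z_1$, and $z_1$ now forces $z_2$ through the support. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Suppose that a plain procedure exists, and consider cuts with $|A_1|=2$ and $\ell=1$. Then $J_1$ has a bounded number of arguments, so $\sigma(J_1)$ can be computed in polynomial time. A BSAF has a grounded extension iff it has a complete one, and a preferred extension iff it has an admissible one. Complete and admissible sets can be verified in polynomial time by Proposition~\ref{prop:close}. Hence the following problem is in NP: given $Z\subseteq A_1$, is there $E\in\sigma(F)$ with $E_1=Z$? We show that it is $\Sigma_2^P$-hard in both cases.

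\emph{Grounded semantics.} It is $\Sigma_2^P$-hard to decide whether a variable $v$ is true in some inclusion-minimal model of a set $\varphi$ of clauses \citep{EiterG93}. Consider $F(\emptyset,\varphi)$ with $V_1=\{v\}$. Its cut is directed, $A_1$ consists of $x_v^1$ and one helper, and $\ell=1$. By Lemma~\ref{lem:clauses}, $v$ is true in some minimal model iff some grounded extension $E$ has $E_1=\{x_v^1\}$.

\emph{Preferred semantics.} It is $\Sigma_2^P$-hard to decide whether some preferred extension of an AF omits a given argument $q$ \citep{DunneB02}. Take this AF as $F_2$. Let $A_1$ consist of a fresh argument $a$ that needs $\{q\}$, and its helper. There is one crossing link, a backward attack. The admissible sets of $F$ are those of $F_2$, where $a$ may be added to any that contains $q$. So the preferred extensions of $F$ are those of $F_2$, with $a$ added exactly when $q$ is present. Hence some preferred extension of $F_2$ omits $q$ iff some $E\in\pref(F)$ has $E_1=\emptyset$.
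\end{proof}

\end{document}
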